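# Object extraction by an exact multiple birth and death dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple birth and death algorithm of Descombes, Minlos and Zhizhina is justified in a limit where its step is exponentially small in the inverse temperature $\beta$. We modify the death step so that the chain is reversible for the Gibbs measure at every step size. For finite-range energies with a hard core, a sweep has linear expected cost once two parameters are below a threshold that does not depend on $\beta$. Up to a constant, the chain relaxes at least as fast as any local reversible sampler with bounded proposal densities, or else in a bounded number of sweeps.

The main result concerns discs centred on pixels. The noiseless energy is assumed to satisfy a Peierls condition, and the data term carries Gaussian noise of small variance $s^2$. With high probability, on an image of $|V|$ pixels, the relaxation time is $O(|V|^{O(s^2)})$ uniformly over all sufficiently low temperatures. Geometric cooling reaches the exact minimum in $O(|V|^{O(s^2)}\log|V|)$ sweeps. On the same images, the continuous-time birth and death process and all local reversible samplers with bounded rates have relaxation time exponential in $\beta$.

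**Key-words:** object extraction, birth and death dynamics, spectral gap, simulated annealing, Peierls condition.

## 1 Introduction

In [1], objects are extracted from an image by minimizing an energy over configurations of discs. Each iteration adds a Poisson cloud of discs and then removes discs with probabilities that depend on the energy. In practice the temperature is lowered geometrically, and the method is reported to be much faster than reversible jump samplers [2].

The theory in [1] does not explain this behaviour. It approximates a continuous-time process, and the step $\delta$ must satisfy $\delta e^{\beta b}<\mathrm{const}$, where $b$ bounds the energy of one disc. No relation between time and temperature is obtained. Relations between the cooling parameters that guarantee convergence were found later [3], and annealing of continuous-time birth and death processes is treated in [4]. In the limit of small steps, however, discs are born one at a time. Energy barriers then impose logarithmic cooling [5], and any benefit of multiple births is lost.

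Here the step is kept fixed and the deaths are drawn from a joint law. We prove that:

1. the resulting chain is exact for every step, has no rejection, and can be run at a cost per sweep that is linear in the image and independent of the temperature;
2. it is dominated, as an operator, by a resolvent of each local reversible sampler with bounded proposal densities;
3. for a fixed smooth energy in the continuum, its energy converges to the minimum under every cooling schedule;
4. on the pixel lattice, for weakly noisy images of a scene satisfying a Peierls condition, its relaxation time stays below a small power of the image size as the temperature tends to zero, and geometric cooling finds the exact minimum;
5. on those images, the process of [1] and all local samplers slow down exponentially in $\beta$.

Statements 4 and 5 form the main theorem. Noise creates traps of unbounded size in a large image, so no fixed repertoire of local moves avoids them. Multiple births do, without being told where the traps are or how large they are.

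The construction has several precedents. Adding random points and resampling a subset is the step used by Anari and Dereziński [6] for sets of fixed size. Freezing a random part of the configuration comes from the field dynamics [7]. The multiple birth and cut algorithm [8] selects survivors jointly at zero temperature. Statement 2 is an analogue of the variance contraction of the Gaussian proximal sampler [9], and statement 3 rests on the same principle as Bélisle's theorem [10].

The closest results to statement 4 are of two kinds. Polymer dynamics [11] mix rapidly at low temperature, but they take the ground state as input and need a Peierls bound at all scales. Bounds for disordered systems such as [12] allow rare bad regions, but concern a fixed temperature. We know of no earlier bound that allows such regions and is uniform in the temperature. The proof combines the exchange of clusters between two replicas [13, 14], Enflo's inequality [15] and shifted grids [16] with an estimate that bounds the contribution of large clusters by a small multiple of the total.

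## 2 Description of the model

### 2.1 Configuration space

We treat two cases together.

- In the *continuum case*, $V\subset\mathbb R^2$ is a square and $\sigma$ is Lebesgue measure.
- In the *pixel case*, $V$ is a square of $\mathbb Z^2$ and $\sigma$ is counting measure. This is the case implemented in [1].

Put $|V|=\sigma(V)$ and assume $|V|\ge1$. A configuration $\gamma$ is a finite multiset of disc centres in $V$, and $\gamma+\eta$ denotes superposition. It is *admissible* if its points are at mutual distance at least $\epsilon>0$. In the pixel case $\epsilon=1$, so admissible configurations are the subsets of $V$.

The Lebesgue–Poisson measure is $\lambda=\sum_n\sigma^{\otimes n}/n!$. Its definition gives the standard identity

$$\int\sum_{\eta\subset\gamma}\Psi(\eta,\gamma-\eta)\,\lambda(d\gamma)=\iint\Psi(\eta,\eta')\,\lambda(d\eta)\lambda(d\eta'),\tag{1}$$

where repeated points are counted as distinct in the sum.

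### 2.2 Energy function

For admissible $\gamma$ let

$$H(\gamma)=\sum_{x\in\gamma}h(x)+\sum_{\eta\subset\gamma,\ |\eta|\ge2}U(\eta),\tag{2}$$

and let $H=+\infty$ otherwise. The data term $h$ is any bounded measurable function. The interaction satisfies $|U|\le K$ and vanishes on sets of diameter greater than $R\ge1$. The Gibbs measure with activity $z>0$ is

$$\mu_\beta(d\gamma)=Z_\beta^{-1}z^{|\gamma|}e^{-\beta H(\gamma)}\lambda(d\gamma).$$

Scalar products and operator inequalities refer to $L^2(\mu_\beta)$. For a reversible generator $M$ we put

$$\mathcal E_M(f)=-\langle f,Mf\rangle,\qquad \operatorname{gap}(M)=\inf_f\frac{\mathcal E_M(f)}{\operatorname{Var}f}.$$

For a transition operator, $\operatorname{gap}(P)$ means $\operatorname{gap}(P-I)$. The *relaxation time* is the inverse of the gap.

## 3 Continuous-time dynamics

In the process of [1], a disc is born at rate $z\,\sigma(dy)$ wherever the hard core allows it. A disc $x\in\gamma$ dies at rate $a_x=e^{\beta(H(\gamma)-H(\gamma-x))}$. The generator $L_\beta$ has Dirichlet form

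$$\mathcal E_{L_\beta}(f)=z\int\mu_\beta(d\gamma)\int_{\gamma+y\text{ admissible}}\big(f(\gamma+y)-f(\gamma)\big)^2\sigma(dy).\tag{3}$$

We also need a class that contains reversible jump samplers. Let $\mathcal Q$ be a finite family of measurable subsets of $V$ covering each point at most $m$ times. Suppose that each $Q\in\mathcal Q$ has $\sigma(Q)\le N$ and holds at most $N$ points of an admissible configuration. A *$\mathcal Q$-sampler with rate bound $\kappa$* is a generator

$$Mf(\gamma)=\sum_{Q\in\mathcal Q}\ \sum_{D\subset\gamma\cap Q}\ \int_{B\subset Q}r_Q(\gamma,D,B)\big(f(\gamma')-f(\gamma)\big)\lambda(dB),\qquad\gamma'=\gamma-D+B.$$

We require that $0\le r_Q\le\kappa$, that $r_Q=0$ unless $\gamma'$ is admissible, and that

$$z^{|D|}e^{-\beta H(\gamma)}r_Q(\gamma,D,B)=z^{|B|}e^{-\beta H(\gamma')}r_Q(\gamma',B,D).\tag{4}$$

The rates may depend on $\beta$ and on the image in any way.

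A *local sampler of range $\ell$* is obtained when $\mathcal Q$ consists of the traces on $V$ of the half-open squares of side $2\ell$ with corners in $\ell\mathbb Z^2$. Then $m=4$, and $N$ depends only on $\ell$ and $\epsilon$. This class covers births, deaths, translations, splits and merges of diameter at most $\ell$, provided that they are proposed with bounded densities.

## 4 An exact discrete-time process

Fix $\delta>0$ and $q\in(0,1]$. One *sweep* from an admissible $\gamma$ consists of three operations.

1. Each disc of $\gamma$ is put *at risk* with probability $q$, independently. Let $A$ be the set at risk and $F=\gamma-A$.
2. A Poisson configuration $\xi$ of intensity $\delta z\sigma$ is born, with no hard core. The *pool* is $W=A+\xi$.
3. The survivors $A'\subset W$ are drawn with probability

$$p(A'\mid F,W)\ \propto\ (q/\delta)^{|A'|}\,e^{-\beta H(F+A')}.\tag{5}$$

The new configuration is $F+A'$. We write $P_\beta$ for the transition operator.

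Take $q=1$ and condition on the fate of all discs of the pool except $x$. Then $x$ dies with probability $\delta a_x/(1+\delta a_x)$, where $a_x$ is computed against the other survivors. This is the death probability of [1]. Thus (5) is the joint law having those probabilities as its one-disc conditionals.

**Theorem 1.**

1) *For all $\beta,\delta,q$, the operator $P_\beta$ is self-adjoint and non-negative in $L^2(\mu_\beta)$. In particular, $\mu_\beta$ is stationary.*

2) *If $q+\delta z$ is below a constant depending only on $R$ and $\epsilon$, a sweep takes $O(|V|)$ arithmetic operations and evaluations of $h$ and $U$ in expectation, uniformly in $\beta$ and $\gamma$.*

**Proof.** 1) Let $\gamma$ have law $\mu_\beta$. Apply (1) twice. With respect to $\lambda(dF)\lambda(dW)$ and counting measure on $A\subset W$, the density of $(F,W,A)$ is proportional to

$$\big(z(1-q)\big)^{|F|}(\delta z)^{|W|}\,(q/\delta)^{|A|}e^{-\beta H(F+A)}.$$

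So (5) is the conditional law of $A$ given $Y=(F,W)$, and

$$\langle f_1,P_\beta f_2\rangle=\mathbb E\big[\mathbb E(f_1(\gamma)\mid Y)\,\mathbb E(f_2(\gamma)\mid Y)\big].\tag{6}$$

2) Join points of $W$ at distance at most $R$. The law (5) is a product over the connected components, and a component of $k$ points is sampled by enumeration in $O(4^k)$ operations.

Divide $V$ into cells of side $R$. Given $\gamma$, the numbers $X$ of pool points in the cells are independent. Moreover $\mathbb E[4^X;X\ge1]\le\nu$, where $\nu\to0$ uniformly in $\gamma$ as $q+\delta z\to0$. The cells met by a component are connected through sides or corners, and at most $64^j$ such sets of $j$ cells contain a given cell. The expected cost is therefore $O(|V|)\sum_{j\ge0}(64\nu)^j$. ∎

From now on we put

$$\theta=q\,\min(1,\delta z)\,e^{-\delta z}.$$

**Theorem 2.** *For every energy (2) and every $\beta$:*

1) *each $\mathcal Q$-sampler $M$ with rate bound $\kappa$ satisfies*

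$$P_\beta\le(I-\tau M)^{-1},\qquad\tau=\frac{\theta^N}{2^{N+1}\kappa m};$$

2) *if $q=1$, then $P_\beta\le(I-\delta L_\beta)^{-1}$.*

The proof is in Appendix A.

**Corollary.** *In case 1),*

$$\frac1{\operatorname{gap}(P_\beta)}\le1+\frac1{\tau\operatorname{gap}(M)}.\tag{7}$$

*For $q=1$ the same bound holds with $\delta$ and $L_\beta$ in place of $\tau$ and $M$.*

For a local sampler of given range and rate bound, $\tau$ depends on neither the temperature nor the image. In particular, volume-independent gaps for Glauber dynamics with bounded birth rates, such as those studied in [17], pass to $P_\beta$ at every step size. Part 2) says that the scheme with $q=1$ is at least as good as the implicit Euler approximation of the process of [1]. Its death step, however, need not be cheap.

## 5 Convergence at low temperature

Let $\gamma_n$ be the chain whose $n$-th sweep uses the inverse temperature $\beta_n$. The parameters $q$ and $\delta$ stay fixed. Write $\bar H=\min H$.

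**Lemma 1.** *The configuration $\gamma'$ produced by a sweep satisfies*

$$\mathbb E\big[H(\gamma')\mid F,W\big]\le\min_{A'\subset W}H(F+A')+\frac{|W|}{\beta}\big(\log2+|\log(q/\delta)|\big).$$

**Proof.** Let $A^*$ attain the minimum. By (5) and $p(A^*\mid F,W)\le1$,

$$\beta\big(H(F+A')-H(F+A^*)\big)\le-\log p(A'\mid F,W)+|W|\,|\log(q/\delta)|.$$

Average over $A'$. The entropy of (5) is at most $|W|\log2$. ∎

We first consider a fixed energy under the assumptions of [1]. By [1, Theorem 1], $\mu_\beta$ then converges weakly to a measure $\mu_\infty$ carried by the minimizers with the fewest discs.

**Theorem 3.** *In the continuum case, let $H$ be smooth, with finitely many minimizers, all interior and non-degenerate. Let $k$ be the least number of discs in a minimizer. For every initial configuration:*

1) *if $\beta_n\to\infty$ at any speed, then $\mathbb EH(\gamma_n)\to\bar H$;*

2) *$P_\beta^n(\gamma,\cdot)\to\mu_\infty$ weakly whenever $\beta\to\infty$ and $n/\beta^k\to\infty$.*

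**Proof.** 1) Fix $u>0$. With probability at least $p_u>0$, uniformly in $\gamma$, all old discs are at risk and $H(\xi)\le\bar H+u$. By Lemma 1, the excess $e_n=\mathbb EH(\gamma_n)-\bar H$ obeys

$$e_n\le(1-p_u)e_{n-1}+p_uu+O(1/\beta_n).$$

Hence $\limsup e_n\le u$.

2) Let $N_V$ bound the size of admissible configurations. Consider the sweeps in which all old discs are at risk and the survivors are exactly the newborn discs. They give

$$P_\beta(\gamma,\cdot)\ge q^{2N_V}(1+q/\delta)^{-2N_V}e^{-\delta z|V|}\,Z_\beta e^{\beta\bar H}\,\mu_\beta .$$

Integrating over displacements of order $\beta^{-1/2}$ around a minimizer with $k$ discs shows that $Z_\beta e^{\beta\bar H}\ge\mathrm{const}\cdot\beta^{-k}$ for $\beta\ge1$. By Doeblin's argument, $P_\beta^n(\gamma,\cdot)$ is within $\exp(-\mathrm{const}\cdot n\beta^{-k})$ of $\mu_\beta$ in total variation. ∎

These estimates deteriorate quickly with the size of the image. To obtain useful ones we turn to the pixel case.

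Call a set of pixels *connected* if it is connected by steps of length at most $R$. Given a reference configuration $\gamma^*$, put

$$\Phi(S)=H(\gamma^*\triangle S)-H(\gamma^*),\qquad S\subset V.$$

Let $c>0$ and let $n_0\ge1$ be an integer. We say that $H$ satisfies the *Peierls condition above scale $n_0$* if, for some $\gamma^*$,

$$\Phi(S)\ge c\,(4|S|-|\Lambda|)\quad\text{whenever }S\subset\Lambda\subset V,\ \Lambda\text{ is connected and }|\Lambda|\ge n_0.\tag{8}$$

The configuration $\gamma^*$ need not be a minimizer, and the algorithm does not know it. The condition allows ties, near ties and traps on small isolated sets.

**Theorem 4.** *Consider the pixel case and assume (8). There are constants $\beta_0$ and $C$, depending only on $R,K,c,z,q,\delta$, such that:*

1) *$\operatorname{gap}(P_\beta)\ge e^{-Cn_0}$ for all $\beta\ge\beta_0$;*

2) *for every schedule and every initial configuration,*

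$$\mathbb EH(\gamma_n)-\bar H\le\big(1-e^{-Cn_0}\big)\big(\mathbb EH(\gamma_{n-1})-\bar H\big)+\frac{C|V|}{\beta_n}.$$

The proof is in Appendix B. When $n_0$ is bounded, the relaxation time is bounded uniformly in both $V$ and $\beta\ge\beta_0$.

## 6 Application to object detection from noisy images

### 6.1 Model

We work in the pixel case with the overlap penalty of [1], for discs of radius $r\ge1$:

$$H(\gamma)=\sum_{x\in\gamma}h(x)+\sum_{\{x,y\}\subset\gamma}\max\Big(0,\,1-\frac{|x-y|}{2r}\Big),\qquad h(x)=h_0(x)+s\zeta_x.\tag{9}$$

Here $|h_0|\le K$, and the $\zeta_x$ are independent standard Gaussian variables. Let $H_0$ be the energy for $s=0$. We assume that the true scene $\gamma^*$ can be identified with a margin:

$$H_0(\gamma)-H_0(\gamma^*)\ge4c\,|\gamma\triangle\gamma^*|\quad\text{for all }\gamma\subset V.\tag{10}$$

Densely packed scenes are allowed. For example, let the true centres be at mutual distance at least $2r$, and let $0<v\le u\le1/4$. Call the pixels within distance $r/2$ of a true centre a *well*. Suppose that $h_0=-u$ on $\gamma^*$, that $h_0\ge-u+v$ on the rest of the wells, and that $h_0\ge v$ elsewhere.

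Two discs in one well pay a penalty of at least $1/2$. A well containing $j\ge1$ discs, $j'$ of them false, therefore has excess energy at least $vj'+(j-1)(j/4-u)\ge vj'$. An empty well has excess $u\ge v$. All other penalties are non-negative, so (10) holds with $c=v/8$.

### 6.2 Algorithm

Choose $q$ and $\delta$ as in Theorem 1, part 2), and keep them fixed. Start from any configuration and repeat the following steps.

- **Birth step:** put each disc in the pool with probability $q$, and add Poisson discs of intensity $\delta z$ to the pool.
- **Death step:** in each connected component of the pool, draw the survivors from (5).
- **Cooling step:** multiply $\beta$ by a fixed factor $\rho>1$.

### 6.3 Results

**Main theorem.** *Consider the pixel model (9) under assumption (10), with any fixed $q\in(0,1]$ and $\delta>0$. There are positive constants $s_0,\beta_0,C$, depending only on $r,K,c,z,q,\delta$, with the following property. Fix $s\in(0,s_0]$, a range $\ell$ and a rate bound $\kappa$. With probability tending to one over the noise as $|V|\to\infty$, the following statements hold.*

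1) *For all $\beta\ge\beta_0$ simultaneously,*

$$\operatorname{gap}(P_\beta)\ge C^{-1}|V|^{-Cs^2}.$$

2) *$H$ has a unique minimizer $\bar\gamma$. Under the schedule $\beta_n=\beta_1\rho^{n-1}$, from any initial configuration, $\mathbb P(\gamma_n\ne\bar\gamma)\le1/|V|$ for all*

$$n\ge C'\,|V|^{Cs^2}\log(|V|/s),$$

*where $C'$ depends also on $\beta_1>0$ and $\rho>1$.*

3) *There are $c_1,\beta_*>0$, depending only on $r,z,\ell,\kappa$, such that for all $\beta\ge\beta_*$ and every local sampler $M$ of range $\ell$ and rate bound $\kappa$,*

$$\operatorname{gap}(L_\beta)\le e^{-c_1\beta},\qquad\operatorname{gap}(M)\le e^{-c_1\beta}.$$

The proof is in Appendix C. By Theorem 1, the algorithm of Section 6.2 finds the exact minimizer with expected work $O(|V|^{1+Cs^2}\log|V|)$ for fixed $s$.

**Remark.** Very low temperatures are the relevant ones for exact extraction. Fix $\alpha\in(0,1)$. On a sufficiently sparse sublattice, consider the pixels $x$ with $0<h(x)\le|V|^{-\alpha}$ and with $h>0$ at all pixels within distance $2r$ of $x$. Their number $j$ tends to infinity in probability.

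The minimizer uses no pixel where $h>0$. So for $\beta\le|V|^\alpha$, adding any $i$ of these $j$ pixels to $\bar\gamma$ multiplies its weight by at least $(z/e)^i$. Hence $\mu_\beta(\bar\gamma)\le(1+z/e)^{-j}\to0$. By part 3), whenever the Gibbs measure gives $\bar\gamma$ probability at least $1/2$, local samplers have relaxation time at least $\exp(c_1|V|^\alpha)$.

## 7 Conclusion

Drawing the deaths jointly turns the multiple birth and death scheme into an exact dynamics whose step need not decrease with the temperature. On weakly noisy pixel images of an identifiable scene, simultaneous births then remove the exponential slowing down that affects all local samplers, and geometric cooling is justified.

The results concern the death law (5), and not the independent or sorted deaths of [1]. The constants are large, and we have not tested the method numerically. The lower bounds concern relaxation times and do not cover every non-equilibrium use of a local sampler. Theorem 4 and the main theorem are proved only on the pixel lattice. Extending them to continuous positions and marks would require control of the small fluctuations of interacting discs.

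## Appendix A. Proof of Theorem 2

All the operators involved are bounded, so it suffices to consider bounded $f$. Let $g(Y)$ be the mean of $f(F+A')$ under (5), and put $G(\gamma)=\mathbb E[g(Y)\mid\gamma]$. By (6), $\langle f,P_\beta f\rangle=\mathbb Eg^2=\langle f,G\rangle$. Therefore

$$\langle f,P_\beta f\rangle=2\langle f,G\rangle-\|G\|^2-\mathbb E\operatorname{Var}(g\mid\gamma).$$

Suppose we show that

$$\tau\,\mathcal E_M(G)\le\mathbb E\operatorname{Var}(g\mid\gamma).\tag{11}$$

Then

$$\langle f,P_\beta f\rangle\le2\langle f,G\rangle-\langle G,(I-\tau M)G\rangle\le\langle f,(I-\tau M)^{-1}f\rangle,$$

which is the claim.

**1)** Given $\gamma$, let $\omega_Q$ consist of the risk marks and the newborn discs in $Q$. These data are independent on disjoint sets. Expand $g$ in the orthogonal (Hoeffding) decomposition over the atoms of the partition generated by $\mathcal Q$. Each non-constant component is $\omega_Q$-measurable for at most $m$ sets $Q$, and has zero conditional mean for the others. Hence

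$$\sum_Q\operatorname{Var}\big(\mathbb E[g\mid\gamma,\omega_Q]\,\big|\,\gamma\big)\le m\operatorname{Var}(g\mid\gamma).\tag{12}$$

Let $G_Q(\gamma,B)$ be the value of $\mathbb E[g\mid\gamma,\omega_Q]$ when all of $\gamma\cap Q$ is at risk and $\xi\cap Q=B$. For $|B|\le N$, this outcome has density

$$q^{|\gamma\cap Q|}(\delta z)^{|B|}e^{-\delta z\sigma(Q)}\ge\theta^N$$

with respect to $\lambda(dB)$. So (12) gives

$$\sum_Q\int_{B\subset Q,\ |B|\le N}\big(G_Q(\gamma,B)-G(\gamma)\big)^2\lambda(dB)\le m\,\theta^{-N}\operatorname{Var}(g\mid\gamma).\tag{13}$$

Now let $\gamma'=\gamma-D+B$ be a move inside $Q$. The two configurations agree outside $Q$, and $(\gamma\cap Q)+B=(\gamma'\cap Q)+D$. It follows that $G_Q(\gamma,B)=G_Q(\gamma',D)$, whence

$$\big(G(\gamma')-G(\gamma)\big)^2\le2\big(G(\gamma)-G_Q(\gamma,B)\big)^2+2\big(G(\gamma')-G_Q(\gamma',D)\big)^2.$$

By (1) and (4), the two terms contribute equally to the Dirichlet form. There are at most $2^N$ choices of $D$, so

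$$\mathcal E_M(G)\le2^{N+1}\kappa\int\mu_\beta(d\gamma)\sum_Q\int_{B\subset Q,\ |B|\le N}\big(G(\gamma)-G_Q(\gamma,B)\big)^2\lambda(dB).$$

Together with (13), this proves (11).

**2)** For $q=1$ we have $G(\gamma)=\mathbb Eg(\gamma+\xi)$. Fix $\gamma$. Put $\varphi(y)=G(\gamma+y)-G(\gamma)$ when $\gamma+y$ is admissible, and $\varphi(y)=0$ otherwise. Mecke's formula gives

$$\operatorname{Cov}\Big(g(\gamma+\xi),\sum_{y\in\xi}\varphi(y)\Big)=\delta z\int\varphi^2d\sigma=\operatorname{Var}\sum_{y\in\xi}\varphi(y).$$

By Cauchy–Schwarz, $\delta z\int\varphi^2d\sigma\le\operatorname{Var}(g\mid\gamma)$. In view of (3), this is (11) with $\delta$ and $L_\beta$ in place of $\tau$ and $M$. ∎

## Appendix B. Proof of Theorem 4

### Some preliminary estimates

Identify $\gamma$ with its set of defects $S=\gamma\triangle\gamma^*$, and write $\pi(S)=\mu_\beta(\gamma)$. Put $\Delta=(2R+1)^2$ and $\hat z=\max(z,1/z)$. A given pixel belongs to at most $\Delta^{2n}$ connected sets of size $n$, as one sees by walking around a spanning tree.

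With the convention $U(\{x\})=h(x)$, we have

$$\Phi(S)=\sum_\eta\varphi_\eta(S),\qquad\varphi_\eta(S)=U(\eta)\big(\mathbf 1_{\eta\subset\gamma^*\triangle S}-\mathbf 1_{\eta\subset\gamma^*}\big),$$

where $\eta$ runs over non-empty sets of diameter at most $R$. The term $\varphi_\eta$ depends only on $S\cap\eta$ and vanishes when this set is empty. Consequently, changes made on sets at mutual distance greater than $R$ have additive effects on $\Phi$ and on $\log\pi$.

**Lemma 2.** *There is an integer $w>R$, depending only on $R,K,c$, with the following property. Let $\Lambda$ be connected with $|\Lambda|\ge n_0$, and let $S\subset\Lambda$ with $|S|\ge|\Lambda|/2$. Then there are non-empty sets $J\subset S$, lying in distinct squares of one grid of $w\times w$ squares, whose gains $g(J)=\Phi(S)-\Phi(S\setminus J)$ satisfy*

$$g(J)\ge\frac c4,\qquad\sum_Jg(J)\ge\frac{\Phi(S)}4\ge\frac{c|\Lambda|}4.$$

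We call these sets the *good pieces* of $S$.

**Proof.** Shift the grid uniformly at random, and let $S_j$ be the non-empty traces of its squares on $S$. If $S\cap\eta$ lies in a single square, then

$$\sum_j\big[\varphi_\eta(S)-\varphi_\eta(S\setminus S_j)\big]=\varphi_\eta(S).$$

Otherwise $|\eta|\ge2$ and $\eta$ meets at most four squares, so the two sides differ by at most $5K$. In that case $\eta$ contains a pixel of $S$ within distance $R$ of another square.

A given pixel is in this position with probability at most $4R/w$, and it belongs to at most $2^\Delta$ sets $\eta$. Take $w\ge40RK2^\Delta/c$. Then some shift gives

$$\sum_jg(S_j)\ge\Phi(S)-c|S|/2.$$

Discarding the traces with gain below $c/4$ lowers the sum by at most $c|S|/4$. By (8), $\Phi(S)\ge c|\Lambda|\ge c|S|$, and the lemma follows. ∎

### The spectral gap

Let $\mathcal Q$ consist of the connected sets of size less than $n_0$ and the traces on $V$ of all $w\times w$ squares. We may take $N=\max(n_0,w^2)$ and $m=w^2+2\Delta^{2n_0}$.

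Let $M$ be the $\mathcal Q$-sampler that replaces the content of $Q$ by any other content at rate $\min(1,\pi(S')/\pi(S))$. Its rate bound is $\kappa=1$, and

$$\mathcal D(f):=2\mathcal E_M(f)=\sum_{Q\in\mathcal Q}\ \sum_{S\triangle S'\subset Q}\min\big(\pi(S),\pi(S')\big)\big(f(S)-f(S')\big)^2.$$

Since $\tau\ge e^{-Cn_0}$, by (7) it suffices to prove that $\operatorname{Var}f\le C\,\mathcal D(f)$ for $\beta\ge\beta_0$, with $C$ and $\beta_0$ independent of $n_0$.

*Step 1: two replicas.* The *clusters* of a pair $(S,T)$ are the connected components of $S\cup T$. Exchanging a cluster $\Lambda$ replaces the pair by

$$S^\Lambda=(S\setminus\Lambda)\cup(T\cap\Lambda),\qquad T^\Lambda=(T\setminus\Lambda)\cup(S\cap\Lambda).$$

This preserves the clusters and, by additivity, the weight $\pi(S)\pi(T)$. Exchanges commute, and exchanging all the clusters gives $(T,S)$.

For a function $\psi$ of a uniform point $x\in\{-1,1\}^j$, Enflo's inequality states that

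$$\mathbb E\big(\psi(x)-\psi(-x)\big)^2\le\sum_i\mathbb E\big(\psi(x)-\psi(x^i)\big)^2,$$

where $x^i$ is $x$ with coordinate $i$ reversed. In Fourier terms the two sides are $4\sum_{|a|\text{ odd}}\hat\psi(a)^2$ and $4\sum_a|a|\hat\psi(a)^2$. Draw $(S,T)$ from $\pi\otimes\pi$, exchange each cluster with probability $1/2$, and apply the inequality to these choices. The law of the pair is unchanged, so

$$2\operatorname{Var}f\le\mathcal I:=\sum_{S,T}\pi(S)\pi(T)\sum_{\Lambda\text{ cluster}}\big(f(S)-f(S^\Lambda)\big)^2.\tag{14}$$

*Step 2: small clusters.* Fix $\Lambda$ with $|\Lambda|<n_0$, and fix $S$ and $S'$. Consider the sets $T$ for which $\Lambda$ is a cluster and $S^\Lambda=S'$. The sum of $\pi(S)\pi(T)$ over them is at most $\pi(S)$. It is also at most $\pi(S')$, because $\pi(S)\pi(T)=\pi(S')\pi(T^\Lambda)$ and the sets $T^\Lambda$ are distinct. Small clusters therefore contribute at most $\mathcal D(f)$ to $\mathcal I$.

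*Step 3: decomposition of a large cluster.* Exchanging $\Lambda$ leaves the term of (14) indexed by $(S,T,\Lambda)$ unchanged. At the cost of a factor 2, we may thus restrict the large clusters to those with $|S\cap\Lambda|\ge|\Lambda|/2$.

Apply Lemma 2 to $S\cap\Lambda$. By additivity, each good piece $J$ has gain $g(J)=\Phi(S)-\Phi(S\setminus J)$. Give it the weight $\alpha_J=g(J)/\sum_{J'}g(J')$. Then

$$\sum_J\alpha_J=1,\qquad\alpha_J\le\frac{4g(J)}{c|\Lambda|},\qquad\pi(S)\le\hat z^{w^2}e^{-\beta g(J)}\pi(S\setminus J).\tag{15}$$

Fix $J$ and put $(S_0,T_0)=(S\setminus J,T)$. Let $\Lambda_1,\dots,\Lambda_j$ be the clusters of this pair inside $\Lambda$, listed in a fixed order. There may be none. Since $\Lambda$ is connected, each $\Lambda_i$ has a pixel within distance $R$ of $J$. Hence $j\le b$, where $b=(w+2R)^2$.

Let $(S_i,T_i)$ be obtained by exchanging $\Lambda_1,\dots,\Lambda_i$. Then $S_j=S^\Lambda$, and Cauchy–Schwarz gives

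$$\big(f(S)-f(S^\Lambda)\big)^2\le(b+1)\Big[\big(f(S)-f(S\setminus J)\big)^2+\sum_{i=1}^j\big(f(S_{i-1})-f(S_{i-1}^{\Lambda_i})\big)^2\Big].\tag{16}$$

Multiply (16) by $\pi(S)\pi(T)\alpha_J$ and sum over $S,T,\Lambda,J$.

*Step 4: estimation of the two sums.* For given $S$ and $T$, the piece $J$ determines $\Lambda$. By (15), $\pi(S)\le\hat z^{w^2}\min(\pi(S),\pi(S\setminus J))$. The first terms in the bracket thus sum to at most $\hat z^{w^2}\mathcal D(f)$.

Each remaining term is the squared difference that appears in $\mathcal I$ with index $(S_{i-1},T_{i-1},\Lambda_i)$. Let $\beta\ge4/c$, so that $ge^{-\beta g}$ is decreasing for $g\ge c/4$. From (15) and $|\Lambda_i|\le|\Lambda|$ we get

$$\pi(S)\pi(T)\alpha_J\le\frac{\hat z^{w^2}e^{-\beta c/4}}{|\Lambda_i|}\,\pi(S_{i-1})\pi(T_{i-1}).\tag{17}$$

We now count how often a given triple $(S_{i-1},T_{i-1},\Lambda_i)$ can arise.

- The piece $J$ lies in a $w\times w$ square within distance $R$ of $\Lambda_i$. This leaves at most $b|\Lambda_i|2^{w^2}$ choices.
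- The clusters already exchanged form a subset of the at most $b$ clusters within distance $R$ of $J$. This leaves at most $2^b$ choices.

These choices determine $i$ and $(S_0,T_0)$, hence also $S=S_0\cup J$, $T$ and $\Lambda$. The factor $|\Lambda_i|$ in the count cancels the one in (17). Combining Steps 2 to 4,

$$\mathcal I\le\mathcal D(f)+2(b+1)\hat z^{w^2}\Big(\mathcal D(f)+b\,2^{w^2+b}e^{-\beta c/4}\,\mathcal I\Big).$$

Choose $\beta_0\ge4/c$ so that the coefficient of $\mathcal I$ on the right is at most $1/2$. Since $\mathcal I$ is finite, (14) gives $\operatorname{Var}f\le C\,\mathcal D(f)$. This proves part 1).

### The energy estimate

Let $S$ be the current set of defects and $T$ that of a minimizer. By additivity, the excess energy is $\sum_\Lambda e_\Lambda$, summed over the clusters of $(S,T)$, where

$$e_\Lambda=\Phi(S\cap\Lambda)-\Phi(T\cap\Lambda).$$

Minimality of $T$ implies $e_\Lambda\ge0$ and $\Phi(T\cap\Lambda)\le0$.

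Call a pixel *free* if it holds a disc that is put at risk, or if it is empty and receives a newborn disc. Pixels are free independently, each with probability at least $\theta$. Every modification of the configuration on free pixels has the form $F+A'$. We construct one such modification, cluster by cluster.

If $|\Lambda|<n_0$ and all its pixels are free, replace $S\cap\Lambda$ by $T\cap\Lambda$. The expected gain is at least $\theta^{n_0}e_\Lambda$.

Let $|\Lambda|\ge n_0$. Since $\Phi(T\cap\Lambda)\le0$, condition (8) forces $|T\cap\Lambda|\le|\Lambda|/4$. Lemma 2 therefore applies to $S\cap\Lambda$. Condition (8) also gives

$$e_\Lambda\le\Phi(S\cap\Lambda)+c|\Lambda|\le2\Phi(S\cap\Lambda),$$

so the good pieces have total gain at least $e_\Lambda/8$. Colour the grid periodically with four colours, so that squares of one colour are more than $R$ apart. Some colour carries gain at least $e_\Lambda/32$. Remove those good pieces of this colour whose pixels are all free. Their gains add, and the expected gain is at least $\theta^{w^2}e_\Lambda/32$.

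Gains in different clusters also add. Hence

$$\mathbb E\min_{A'\subset W}H(F+A')\le H(\gamma)-\min\big(\theta^{n_0},\theta^{w^2}/32\big)\big(H(\gamma)-\bar H\big).$$

Lemma 1 and $\mathbb E|W|\le(1+\delta z)|V|$ complete the proof. ∎

## Appendix C. Proof of the main theorem

**1)** Here $R=2r$. For a set $\Lambda$ of $n$ pixels, a union bound over the signs of the $\zeta_x$ gives

$$\mathbb P\Big(s\sum_{x\in\Lambda}|\zeta_x|>cn\Big)\le2^ne^{-c^2n/(2s^2)}.$$

Choose $s_0\le1$ with $c^2/(4s_0^2)\ge\log(4\Delta^2)$, and put $n_0=\lceil8s^2c^{-2}\log|V|\rceil$. The probability that $s\sum_\Lambda|\zeta_x|>c|\Lambda|$ for some connected $\Lambda$ with $|\Lambda|\ge n_0$ is at most

$$|V|\sum_{n\ge n_0}(2\Delta^2)^ne^{-c^2n/(2s^2)}\le|V|\,e^{-c^2n_0/(4s^2)}\le1/|V|.$$

Outside this event, (10) implies (8). Theorem 4, part 1) now gives the claim.

**2)** We use the isolation argument of [18]. The difference

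$$d_x=\min_{\gamma\ni x}H(\gamma)-\min_{\gamma\not\ni x}H(\gamma)$$

equals $s\zeta_x$ plus a function of the other noise variables. Thus $\mathbb P(|d_x|<s|V|^{-2})\le|V|^{-2}$. With probability at least $1-1/|V|$, all $|d_x|$ are at least $s|V|^{-2}$. The minimizer is then unique, and every other configuration has excess energy at least $s|V|^{-2}$.

The bound of part 1), applied to $\Lambda=V$, shows that the initial excess is $O(|V|)$. Put $p=\min\big(e^{-Cn_0},(1-1/\rho)/2\big)$, so that $\rho(1-p)\ge(\rho+1)/2>1$. Iterating Theorem 4, part 2) gives

$$\mathbb EH(\gamma_n)-\bar H\le C'|V|(1-p)^n.$$

By Markov's inequality, $\mathbb P(\gamma_n\ne\bar\gamma)\le C's^{-1}|V|^3e^{-pn}$. The claim follows after enlarging $C'$.

**3)** *A trap.* Fix an integer $k\ge\max(1,\ell)$. Take pixels $x_0,\dots,x_{2k}$ in one row, with spacing $\lceil r\rceil$. Consecutive pixels of this chain pay the penalty $4a:=1-\lceil r\rceil/(2r)>0$, and other pairs pay nothing.

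Let $\eta_0$ be the $k+1$ pixels of even index and $\eta_1$ the $k$ pixels of odd index. Let $\Theta$ be the set of pixels within distance $2r$ of the chain. Suppose first that

$$h=-a\ \text{ on }\eta_0,\qquad h=-a\Big(1+\frac1{2k}\Big)\ \text{ on }\eta_1,\qquad h\ge a\ \text{ on the rest of }\Theta.\tag{18}$$

Then $H(\eta_0)=H(\eta_1)-a/2$.

Call $\eta\subset\Theta$ a *barrier* if $\eta\ne\eta_1$ and $\eta\not\supset\eta_0$. We claim that every barrier satisfies

$$H(\eta)\ge H(\eta_1)+\frac a{2k}.$$

To see this, delete from $\eta$ the points off the chain, and the even points adjacent to an odd point of $\eta$. Each deletion lowers the energy by at least $a$. Let $j\le k$ even points remain. They have at least $j$ odd neighbours, all absent, so the remaining energy is at least $H(\eta_1)+aj/(2k)$. This proves the claim if $j\ge1$ or if a deletion took place. Otherwise $\eta$ is a proper subset of $\eta_1$, and the claim is immediate.

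Now allow errors of size at most $a/(4k(2k+1))$ in the two equalities of (18). Barriers still have energy at least $H(\eta_1)+a/(4k)$, and $H(\eta_0)\le H(\eta_1)-a/4$.

Since $|h_0|\le K$ and $s>0$, each translate of $\Theta$ inside $V$ carries such data with a probability bounded below independently of $V$. Disjoint translates are independent. With probability tending to one, the image therefore contains a trap. Fix one.

Let $\mathcal B$ be the event that $\gamma\cap\Theta$ is a barrier, and put $\mu_1=\mu_\beta(\gamma\cap\Theta=\eta_1)$. Interactions are non-negative, and the chain does not interact with $V\setminus\Theta$. Comparing configurations that agree outside $\Theta$, we obtain

$$\mu_\beta(\mathcal B)\le C_1e^{-\beta a/(4k)}\mu_1,\qquad\mu_1\le C_1e^{-\beta a/4},\tag{19}$$

where $C_1=(2\hat z)^{|\Theta|}$.

*Local samplers.* Let $f$ be the indicator of $\{\gamma\cap\Theta=\eta_1\}$. No half-open square of side $2\ell$ contains $\eta_0$. Every jump between $\{f=1\}$ and $\{f=0\}$ therefore has its other endpoint in $\mathcal B$.

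The total rate of jumps that alter $\Theta$ is at most a constant $C_2$ depending on $r,\ell,\kappa$. By reversibility, $\mathcal E_M(f)\le C_2\,\mu_\beta(\mathcal B)$. For large $\beta$, (19) gives $\operatorname{Var}f\ge\mu_1/2$, and so

$$\operatorname{gap}(M)\le2C_1C_2\,e^{-\beta a/(4k)}.$$

*The process $L_\beta$.* Let $f$ be the indicator that $\gamma\cap\Theta$ consists of $\eta_1$ and at most one further point. If $f(\gamma+y)\ne f(\gamma)$, then $y\in\Theta$, the set $\gamma\cap\Theta$ differs from $\eta_1$, and it has at most one point outside $\eta_1$. Since $|\eta_0|\ge2$, this means that $\gamma\in\mathcal B$.

By (3), $\mathcal E_{L_\beta}(f)\le z|\Theta|\,\mu_\beta(\mathcal B)$. Moreover $\mu_1\le\mu_\beta(f=1)\le\mu_1+\mu_\beta(\mathcal B)\le1/2$ for large $\beta$. Hence

$$\operatorname{gap}(L_\beta)\le2C_1z|\Theta|\,e^{-\beta a/(4k)}.$$

Taking $c_1=a/(8k)$ and $\beta_*$ large enough completes the proof. ∎
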